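# Separating Social Influence from Homophily in Arbitrary Mixtures of Causal Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A database of propagation traces mixes many causal processes. Users with a common interest adopt the same items without influencing each other, and an arc that carries influence on one topic may be reversed on another. Existing recovery guarantees for such mixtures limit the number of topics. We show that continuous-time Markov cascades need no such limit. Every trace may have its own influence graph and its own rates, drawn from an unknown distribution. Suppose that influence raises rates in every context, that users also adopt spontaneously, and that rates are analytic in time. Then the law of the traces determines exactly which directed arcs carry influence.

For rates that are constant in time we find the exact exponent of the sample complexity. Recovering all arcs of strength $\delta$ among $n$ users takes $\delta^{-\kappa+o(1)}\log n$ traces, where $\kappa>2$ is an explicit ratio of elliptic integrals that does not depend on the number of topics. The lower bound holds even when every topic is a DAG. If the topics share one hierarchy, the exponent falls to 2. Under an anchor condition we also recover the individual causal graphs, without clustering the traces or knowing how many graphs there are.

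## 1 Introduction

When two connected users adopt the same item, one may have influenced the other, or the item may simply appeal to both. Only in the first case does targeting one user change the behavior of the other. Telling these cases apart from observational data is a basic problem in the study of social influence.

Bonchi, Gullo, Mishra and Ramazzotti [5] approach it through Suppes' theory of probabilistic causation [19], in which a cause precedes its effect and raises its probability. They point out that traces come from many topics, each with its own causal DAG, so pooled data are exposed to Simpson's paradox. Their method partitions the traces into groups that are nearly consistent with a hierarchy and fits a DAG to each group. They evaluate it experimentally against the union of the true DAGs.

This leaves open whether the true arcs can be recovered at all. No partition can be expected to produce homogeneous groups, since every item may appeal to the users in its own way. We show that the arcs can be recovered even then, and we determine how many traces this takes.

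**Challenges and contributions.** Suppose that $u$ influences $v$ on half of the topics, and $v$ influences $u$ equally on the other half. Each user comes first half of the time, and their adoption times are correlated. The same is true of two users who merely share an interest, so no test of asymmetry can help.

We use only the traces in which $u$ precedes $v$ to predict how often $v$ should have come first. The prediction comes from continuing their density analytically to the opposite order of adoption. Within any one topic, it is exact if $u$ does not influence $v$, and too high if $u$ does. It is also linear in the law of the traces. Mixing topics can therefore neither create nor cancel the discrepancy.

Our results are the following.

- The genuine arcs, with their directions, are identifiable under an arbitrary mixture of analytic time-varying rates (Theorem 1). None of the four assumptions can simply be dropped (Proposition 1).
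- For constant rates, $O(\delta^{-\kappa}\log n)$ traces suffice (Theorem 3), and no smaller exponent is possible (Theorem 2).
- The exponent is 2, as without confounding, when the union of the causal graphs is acyclic (Theorem 4). Thus $\kappa-2$ is the price of contradiction between hierarchies.
- If items do not expire and each causal graph has enough arcs of its own, polynomially many traces recover every graph (Theorem 5).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats identifiability and the lower bound, and Section 5 gives the algorithms.

## 2 Related Work

Shalizi and Thomas [17] show that homophily and contagion are confounded unless further assumptions are made. Anagnostopoulos et al. [3] propose the shuffle and edge-reversal tests. Closest in aim are Ver Steeg and Galstyan [22], who allow arbitrary hidden traits and use stationarity to derive tests that can reject the absence of contagion. Their tests use sequences of repeated actions. Here each user acts at most once per draw of the latent variable, and the criterion is both necessary and sufficient for each directed arc.

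For two users with constant rates and no expiry, our model is a mixture of Freund's bivariate exponential distributions [8]. Abbring and van den Berg [1] identify the effect of one duration on another under unobserved heterogeneity, using proportional hazards together with covariates or repeated spells. Van den Berg and Drepper [21] treat mutual effects. We use none of these ingredients. The idea that quick succession signals causation, which underlies Theorem 4(i), comes from this literature.

The number of traces needed to learn a single network is studied in [2, 7]. Hoffmann et al. [10] learn the weights of a mixture of two graphs when it is observed who infected whom. Mazaheri et al. [11] recover a DAG up to Markov equivalence, given generic parameters and a known number of latent classes that is small relative to the graph. Finite mixtures of cascades and of continuous-time chains are treated in [24, 18]. Our main results recover arcs rather than weights, and need no genericity, separation or bound on the number of classes.

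Complex analysis has been used to bound the sample complexity of population recovery by Moitra and Saks [12], and sharply by Polyanskiy, Suresh and Wu [15]. We follow their pattern of pairing a linear estimator with an extremal holomorphic function. The power-law loss of accuracy in analytic continuation is classical [20].

## 3 Preliminaries

**Input data.** We are given a directed social graph $G=(V,A)$ with $n$ users, and $N$ independent traces. A trace lists the adoption time $T_v\in(0,\infty]$ of each user, where $\infty$ means that $v$ never adopts. Two users are *neighbors* if an arc joins them in either direction, and $d$ is the largest number of neighbors of a user. If no social graph is known, take $G$ complete.

**Generative model.** Each trace begins with the draw of a latent variable $Z$ from an unknown distribution on an arbitrary space. It represents the topic, the appeal of the item to each user, and any other common cause.

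Given $Z$, nobody has adopted at time 0. When the set of adopters at time $t$ is $S$, each $v\notin S$ adopts at rate $\lambda_v(t,S)\ge0$. This rate depends on $S$ only through the in-neighbors of $v$. The item expires at rate $\omega(t)\ge0$, after which nobody adopts. All rates depend measurably on $Z$. Neither $Z$ nor the expiry time is observed.

For every value of $Z$ we assume the following.

- **(A1) Probability raising.** $\lambda_v(t,S\cup\{u\})\ge\lambda_v(t,S)$.
- **(A2) Unanimity.** If the functions $\lambda_v(\cdot,S\cup\{u\})$ and $\lambda_v(\cdot,S)$ differ for some $S\subseteq V\setminus\{u,v\}$, then they differ for every such $S$.
- **(A3) Spontaneous adoption.** $\int_0^\infty\lambda_v(t,\emptyset)\,dt=\infty$.

Assumption (A1) is Suppes' condition for rates, and (A2) is Cartwright's requirement that a cause act in every context [6]. The usual exponential cascade with an external source, $\lambda_v=b_v+\sum_{u\in S}w_{uv}$ with $b_v>0$ and $w_{uv}\ge0$, satisfies all three. Additivity is not required.

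The model is *analytic* if all rates extend holomorphically in $t$ to a simply connected open set $U\supset[0,\infty)$, and are bounded on compact subsets of $U$ uniformly in $Z$. It is *memoryless* if the rates do not depend on $t$. Memoryless rates need not be bounded in $Z$.

**Hierarchical structure.** The causal graph $D_Z$ consists of the arcs $(u,v)$ for which $\lambda_v(\cdot,S\cup\{u\})$ and $\lambda_v(\cdot,S)$ differ for some $S$. In [5] each causal graph is a DAG, and contradiction between DAGs is measured by the *agony* [9] of their union. Agony is zero exactly when the union is acyclic. We allow cycles throughout.

**Duels.** Consider a memoryless model and an arc $e=(u,v)$. Let $M_e$ be the set of neighbors of $u$ or $v$ other than $u$ and $v$. Put $t_e=\max_{y\in M_e}T_y$, with $t_e=0$ if $M_e$ is empty. The *duel* on $e$ is the observable event
$$I_e=\{t_e<\min(T_u,T_v)\}.$$
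During a duel no third user can change the rates of $u$ and $v$. Define
$$a=\lambda_u(M_e),\qquad b=\lambda_v(M_e),\qquad q=a+b+\omega,$$
$$p=\frac aq,\qquad p'=\frac bq,\qquad x=\frac{\lambda_v(M_e\cup\{u\})-b}{q},\qquad x'=\frac{\lambda_u(M_e\cup\{v\})-a}{q}.$$
These are functions of $Z$. The *strength* of $e$ is
$$\delta_e=\mathbb E\big[\mathbf 1_{I_e}\min(x,1)\big].$$
For $0<\varepsilon<1/2$, the model has *overlap* $\varepsilon$ if $p,p'\ge\varepsilon$ almost surely on every arc. This plays the role of the overlap condition on propensity scores [16].

The next lemma bounds these parameters in familiar terms. For an integer $\Lambda$, call the model *$\Lambda$-balanced* if each trace has a speed $s(Z)>0$ such that all adoption rates lie in $[s,\Lambda s]$ and $\omega\le\Lambda s$.

**Lemma 1.** *A $\Lambda$-balanced model has overlap $1/(2\Lambda+1)$. Suppose that with probability at least $\alpha$ the arc $e$ raises the rate by at least $\gamma s$ in every context, where $\gamma\le1$. Then $\delta_e\ge\alpha\gamma(2d)^{-3\Lambda}/(3\Lambda)$.*

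*Proof.* The overlap bound is immediate, and $x\ge\gamma/(3\Lambda)$ with probability at least $\alpha$. While $j$ users of $M_e$ remain, they adopt at total rate at least $js$. Expiry and adoption by $u$ or $v$ have total rate at most $3\Lambda s$. With $m=|M_e|\le2d-2$ we get
$$\Pr(I_e\mid Z)\ge\prod_{j=1}^m\frac j{j+3\Lambda}=\binom{m+3\Lambda}{3\Lambda}^{-1}\ge(m+1)^{-3\Lambda}.\qquad\square$$

**A conformal map.** Fix $\varepsilon$. From now on constants may depend on it. Let $J=[\varepsilon,1-\varepsilon]$ and $\Pi=\mathbb C\setminus(-\infty,0]$. By the Schwarz–Christoffel formula [13],
$$\psi(z)=\int_{1-\varepsilon}^z\frac{d\zeta}{\sqrt{\zeta(\zeta-\varepsilon)(\zeta-1+\varepsilon)}}$$
maps the upper half-plane conformally onto a rectangle $(0,\psi(\infty))\times(0,H)$, and extends continuously to the boundary. The intervals $[1-\varepsilon,\infty]$, $[-\infty,0]$, $[0,\varepsilon]$ and $J$ go to the bottom, right, top and left sides.

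Put $\Phi=e^{\pi\psi/H}$, $r=\Phi(1)$ and $R=\Phi(\infty)$. Then $1\le|\Phi|\le R$, and:

- $|\Phi|=1$ on $J$, and $|\Phi|=R$ on $[-\infty,0]$;
- $\Phi$ is real on $[0,\varepsilon]$, with $\Phi(0)=-R$;
- $\Phi$ increases from $1$ to $R$ on $(1-\varepsilon,\infty)$, with positive derivative.

Extend $|\Phi|$ continuously to the Riemann sphere by $|\Phi|(\bar z)=|\Phi|(z)$. Our exponent is
$$\kappa=\kappa(\varepsilon)=\frac{2\log R}{\log r}=\frac{2\,\psi(\infty)}{\psi(1)}>2. \tag{1}$$
It tends to $2$ as $\varepsilon\to1/2$, and is asymptotic to $\pi/\sqrt\varepsilon$ as $\varepsilon\to0$.

## 4 Problem statement

**Definition 1 (Genuine arcs).** An arc $e$ is *genuine* if $\Pr(e\in D_Z)>0$. The set of genuine arcs is $A^*$. An *$(\varepsilon,\delta)$-model* is a memoryless model with overlap $\varepsilon$ in which $\delta_e\ge\delta$ for all $e\in A^*$.

The graph $(V,A^*)$ is the union of the causal graphs, which is the ground truth used in [5].

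**Problem 1 (Causal Arc Recovery).** Given $G$ and the traces, find $A^*$.

**Problem 2 (Causal Process Recovery).** Given $G$ and the traces, and assuming that $D_Z$ takes finitely many values, find these values.

### 4.1 Identifying the genuine arcs

Fix $(u,v)\in A$. Let $I$ be the event that at time 1 the set of adopters is $V\setminus\{u,v\}$.

**Theorem 1.** *In an analytic model, the measure $\Pr(I,\,T_u\in ds,\,T_v\in dt)$ has a density $F(s,t)$ on $\{1<s<t\}$. This density has a unique real-analytic extension to $(1,\infty)^2$, and*
$$\iint_{1<t<s}F(s,t)\,ds\,dt\ \ge\ \Pr(I,\ T_v<T_u), \tag{2}$$
*with equality if and only if $(u,v)\notin A^*$. In particular, the law of a trace determines $A^*$.*

*Proof.* Put $S=V\setminus\{u,v\}$ and
$$a(t)=\lambda_u(t,S),\qquad b(t)=\lambda_v(t,S),\qquad w(t)=\lambda_v(t,S\cup\{u\})-b(t)\ge0.$$
Write $\bar a(t)=\int_1^ta$, and similarly for the other rates.

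Let $\pi_Z$ be the probability, given $Z$, that $I$ holds and the item has not expired by time 1. The rates are bounded on $[0,1]$. By (A3) and analyticity, each $\lambda_y(\cdot,\emptyset)$ is positive almost everywhere. Hence $\pi_Z>0$.

Multiplying rates and survival probabilities gives, for $1<s<t$,
$$F(s,t)=\mathbb E\Big[\pi_Z\,a(s)e^{-\bar a(s)}\;e^{\bar w(s)-\bar w(t)}\;\big(b(t)+w(t)\big)e^{-\bar b(t)-\bar\omega(t)}\Big].$$
The integrand is holomorphic on $U\times U$ and locally bounded uniformly in $Z$. The formula therefore defines a holomorphic function on $U\times U$. By the identity theorem it is the unique analytic extension.

For $t<s$ we have $e^{\bar w(s)-\bar w(t)}\ge1$ by (A1). By (A3) and (A1), $\int_t^\infty a(s)e^{-\bar a(s)}ds=e^{-\bar a(t)}$. Tonelli's theorem now bounds the left side of (2) from below by
$$\mathbb E\Big[\pi_Z\int_1^\infty b\,e^{-\bar a-\bar b-\bar\omega}\,dt\Big]+\mathbb E\Big[\pi_Z\int_1^\infty w\,e^{-\bar a-\bar b-\bar\omega}\,dt\Big].$$
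The first term is $\Pr(I,T_v<T_u)$.

If $(u,v)\notin A^*$, then $w\equiv0$ almost surely, so the bound is exact and the second term vanishes. If $(u,v)\in A^*$, then by (A2) we have $w\not\equiv0$ with positive probability. Such a $w$ is positive almost everywhere, so the second term is positive. $\square$

The influence of $v$ on $u$ appears on neither side of (2). This is why topics with opposite hierarchies cannot cancel.

**Proposition 1.** *If any one of (A1), (A2), (A3) and analyticity is dropped, the law of a trace no longer determines $A^*$.*

*Proof.* In each case we give two models without expiry that have the same law. The arc $(u,v)$ is genuine only in the second.

*Without (A1).* In the first model, $u$ and $v$ adopt independently at rates $(1,2)$ or $(2,1)$, with equal probability. In the second, both start at rate $3/2$. After one adopts, the other has rate $2$ with probability $1/3$ and rate $1$ otherwise.

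*Without (A2).* Add a third user $y$, whose rate is 5 minus the total current rate of the non-adopters among $u,v$. After $y$ adopts, $u$ and $v$ have rate 5. Before that, the first model gives both the rate $Z$, uniform on $\{1,2\}$. The second gives them rate $3/2$, rising to $5/3$ once one of them adopts. Until $y$ adopts, all waiting times have rate 5. The orders have the same law because $\mathbb EZ=\frac32$ and $\mathbb EZ^2=\frac32\cdot\frac53$.

*Without (A3).* In the first model, $u$ and $v$ adopt independently at rate 1. In the second, a uniformly chosen user has rate 2. The other has rate 0 before that user adopts and rate 1 afterwards.

*Without analyticity.* In both models all rates equal 1 after time 1. Before time 1, the first model gives both users the rate $Z$, uniform on $\{0,1\}$. The second gives them rate $1/(1+e^{2t})$ until one adopts, and rate 1 afterwards. These are the conditional means of $Z$ given the history. $\square$

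### 4.2 The cost of contradictory hierarchies

The next theorem shows that the loss of accuracy in analytic continuation is inherent in the problem.

**Theorem 2.** *Let $2<\kappa'<\kappa(\varepsilon)$, let $n\ge8$, and let $\delta$ be small enough. Any algorithm that solves Problem 1 with probability $2/3$ on all $(\varepsilon,\delta)$-models needs $\Omega(\delta^{-\kappa'}\log n)$ traces. This holds even if every $D_Z$ is a DAG, every user has at most one neighbor, and items never expire.*

*Proof.* We first build two nearly indistinguishable models on users $u,v$.

*Topics.* A topic has parameters $p,\rho\in J$ and draws a speed $q\sim\mathrm{Exp}(1)$. The initial rates of $u$ and $v$ are $qp$ and $q(1-p)$. After $u$ adopts, $v$ has rate $q\rho$. After $v$ adopts, $u$ has rate $q(1-\varepsilon)$. We use two kinds of topic:

- $\mathsf N_\rho$, for $\rho\in J$, has $p=1-\rho$. Its only possible arc is $(v,u)$.
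- $\mathsf I$ has $p=\rho=1-\varepsilon$. Its only arc is $(u,v)$, with $x=1-2\varepsilon$.

Let $\sigma$ and $\tau$ be the first and second waiting times. Given that $u$ is first, their density is
$$\int_0^\infty q^2\rho\, e^{-q(1+\sigma+\rho\tau)}dq=\frac{2\rho}{(1+\sigma+\rho\tau)^3}.$$
So $\sigma$ and $y=\tau/(1+\sigma)$ are independent, with densities $(1+\sigma)^{-2}$ and $k_\rho(y)=2\rho(1+\rho y)^{-3}$. Given that $v$ is first, the same holds with $1-\varepsilon$ in place of $\rho$. Thus $\sigma$ carries no information, and we need only compare the joint laws of the order and $y$.

*An extremal function.* For a large integer $K$ let
$$g=\Phi^{-K}+R^{-2K}\Phi^K-2R^{-K}.$$
This function is real on $\mathbb R\setminus J$. By reflection it extends holomorphically to the sphere minus $J$, with $g(\infty)=0$ and $|g|\le4|\Phi|^{-K}$. Cauchy's formula gives
$$g(z)=\int_J\frac{\nu(\rho)}{z-\rho}\,d\rho,\qquad \nu(\rho)=-\tfrac1\pi\operatorname{Im}g(\rho+i0),\qquad|\nu|\le2.$$

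Give the topics $\mathsf N_\rho$ the signed weights $\nu(\rho)\,d\rho/(\rho(1-\rho))$. Their total weight is $\mu=g(1)-g(0)$. Since $g(0)\le0$, for large $K$ we have
$$\mu\ge r^{-K}-2R^{-K}\ge r^{-K}/2.$$
Under these weights, the signed density of the event that $u$ is first, at $y$, is
$$\phi(y)=\int_J\frac{2\nu(\rho)}{(1+\rho y)^3}\,d\rho=-y^{-3}g''(-1/y).$$

Put $R_0=r^{\kappa'/2}<R$. Write $g(z)=\tilde g(\zeta)$ with $\zeta=1/(1-z)$, which sends $[-\infty,0]$ to $[0,1]$. On a fixed neighborhood of $[-\infty,0]$ we have $|\Phi|>R_0$. Cauchy's estimates therefore give $|\tilde g'|,|\tilde g''|=O(R_0^{-K})$ on $[0,1]$. Now $g''=\zeta^4\tilde g''+2\zeta^3\tilde g'$, and $\zeta=y/(1+y)$ at $z=-1/y$. Hence
$$|\phi(y)|=O\big(R_0^{-K}(1+y)^{-3}\big). \tag{3}$$

*Two mixtures.* Add to these weights the combination
$$\frac{\mu}{1-2\varepsilon}\big(\varepsilon\,\mathsf I-(1-\varepsilon)\,\mathsf N_{1-\varepsilon}\big).$$
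It has total weight $-\mu$ and contributes nothing when $u$ is first. The result is a signed measure $\Delta=\Delta_+-\Delta_-$ on topics, with total weight 0 and total variation $O(1)$. Its density is $\phi(y)$ when $u$ is first and $-(\int\phi)\,k_{1-\varepsilon}(y)$ when $v$ is first. Both obey (3).

Choose a constant $c>0$ with $c\|\Delta_+\|\le1/2$. Complete $c\Delta_+$ and $c\Delta_-$ to probability measures $P_1$ and $P_0$ by adding the same multiple of $\mathsf N_{1-\varepsilon}$. Under $P_0$, the density of either order at $y$ is at least $\frac\varepsilon2(1+y)^{-3}$. By (3), the $\chi^2$-divergence of the trace law under $P_1$ from that under $P_0$ is $O(R_0^{-2K})$. So is the Kullback–Leibler divergence.

The arc $(v,u)$ has strength at least $(1-2\varepsilon)/2$ in both models. The arc $(u,v)$ is not genuine under $P_0$, and has strength $c\varepsilon\mu\ge c\varepsilon r^{-K}/2$ under $P_1$. Take the largest $K$ with $c\varepsilon r^{-K}/2\ge\delta$. Then both are $(\varepsilon,\delta)$-models, and the divergence is $O(\delta^{\kappa'})$.

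*Many users.* Form $m=\lfloor n/2\rfloor$ independent pairs. One pair, chosen uniformly, follows $P_1$, and the others follow $P_0$. Solving Problem 1 reveals the chosen pair. Comparison with the model in which all pairs follow $P_0$ bounds the mutual information between that pair and the data by $O(N\delta^{\kappa'})$. Fano's inequality requires this to be at least $\frac23\log m-\log2=\Omega(\log n)$. $\square$

## 5 Algorithms

**An unbiased score.** Let $f$ be bounded and holomorphic on $\Pi$, and real on $(0,\infty)$. For each trace and arc $e=(u,v)$, draw $\theta$ uniformly from $(-\pi,\pi)$ and set
$$S_e(f)=\operatorname{Re}f\Big(e^{i\theta}\,\frac{T_u-t_e}{T_v-T_u}\Big)\quad\text{if $I_e$ holds and }T_u<T_v<\infty.$$
Otherwise set $S_e(f)=0$. Define $S'_e(f)$ in the same way with $u$ and $v$ exchanged. The next lemma is a probabilistic form of the inversion of the Stieltjes transform [23].

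**Lemma 2.** *In a memoryless model, with $\rho=1-p+x$,*
$$\mathbb E[S_e(f)\mid Z,I_e]=p\,\frac{p'+x}{\rho}\,f(\rho).$$
*Put $c_Z=pp'/(1-p)$, which lies in $[\varepsilon^2,1]$ under overlap $\varepsilon$. The expectation equals $c_Zf(1-p)$ if $x=0$. It is at least $c_Zf(\rho)$ whenever $f(\rho)\ge0$.*

*Proof.* Apply the strong Markov property at $t_e$. The first event among the two adoptions and expiry has rate $q$, and it is the adoption of $u$ with probability $p$. In that case the next event has rate $q\rho$, and it is the adoption of $v$ with probability $(p'+x)/\rho$. Given these outcomes, the ratio of the waiting times is $\rho\xi$, where $\xi$ is a ratio of independent standard exponentials and has density $(1+\xi)^{-2}$.

The point $\zeta=\sqrt\xi\,e^{i\theta/2}$ has planar density $\frac2\pi(1+|\zeta|^2)^{-2}$ on the right half-plane. By a change of variables, $(\zeta-1)/(\zeta+1)$ has the density given by the same formula on the unit disc. That density is rotation invariant. The mean value property, applied to $f(\rho\zeta^2)$ as a function on the disc, gives
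$$\mathbb Ef(\rho\xi e^{i\theta})=f(\rho).$$
This proves the formula. The other claims follow from $p'\le1-p$, which makes $(p'+x)/(1-p+x)$ nondecreasing in $x$. $\square$

**An optimal algorithm.** If we could take $f(z)=z/(1-z)$, the mean score at $x=0$ would be $p'$, the probability that $v$ comes first. This is the memoryless form of (2). To remove the pole at 1, define
$$h_K=\frac{\Phi^K+\Phi^{-K}}{r^K+r^{-K}},\qquad f_K(z)=\frac{z\,(1-h_K(z))}{1-z}.$$
The function $h_K$ is real on $(0,\infty)$, so it extends to $\Pi$ by reflection. Since $h_K(1)=1$, the function $f_K$ is holomorphic on $\Pi$.

**Lemma 3.** *Let $\beta=2r^{-K}/\varepsilon$. For all $K\ge K_0(\varepsilon)$:*

- *(a) $|f_K|\le9(R/r)^K$ on $\Pi$;*
- *(b) $|f_K(z)-z/(1-z)|\le\beta$ on $J$;*
- *(c) $f_K'\ge1$ on $[\varepsilon,1-\varepsilon/2]$;*
- *(d) $f_K\ge1/\varepsilon$ on $[1-\varepsilon/2,\infty)$.*

*Consequently, for $z\in J$ and $x\ge0$,*
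$$f_K(z+x)\ \ge\ \frac z{1-z}+\min(x,1)-\beta\ \ge\ 0. \tag{4}$$

*Proof.* We have $|h_K|\le2(|\Phi|/r)^K$, which gives (b). If $|z-1|\ge1/2$, then $|z/(1-z)|\le3$, which gives (a) there. The maximum principle gives (a) on the remaining disc.

On a complex neighborhood of $[\varepsilon,1-\varepsilon/2]$, $|\Phi|$ is bounded by a constant smaller than $r$. So $h_K\to0$ uniformly there, and $f_K'\to(1-z)^{-2}>1$ uniformly on the interval. This proves (c).

On $(1-\varepsilon,\infty)$, the function $h_K$ is proportional to $\cosh(K\log\Phi)$. It is therefore increasing, and $(\log h_K)'\ge cK$ on $[1-\varepsilon/2,2]$ for a constant $c>0$. For $z=1-y$ with $0<y\le\varepsilon/2$,
$$f_K(z)\ge\frac34\cdot\frac{1-e^{-cKy}}y\ge\frac3{2\varepsilon}\big(1-e^{-cK\varepsilon/2}\big).$$
On $[1,2]$ we get $f_K\ge cK$. On $[2,\infty)$ we get $f_K\ge h_K-1\ge e^{cK}-1$. This proves (d).

For (4), use (b) and (c) if $z+x\le1-\varepsilon/2$. Otherwise use (d) and $z/(1-z)+1\le1/\varepsilon$. The last inequality holds once $\beta\le\varepsilon$. $\square$

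> **Algorithm 1: Duel-Test**
>
> **Input:** $G$, traces, and parameters $\varepsilon,\delta$. **Output:** a set of arcs.
>
> 1. Let $K\ge K_0$ be the least integer with $\beta\le\varepsilon^2\delta/4$.
> 2. For each trace and arc $e=(u,v)$, compute $Y_e=S_e(f_K)-\mathbf 1[I_e,\ T_v<T_u]$.
> 3. Return the arcs whose average of $Y_e$ exceeds $\varepsilon^2\delta/2$.

**Theorem 3.** *On every $(\varepsilon,\delta)$-model, Algorithm 1 solves Problem 1 with probability at least $1-1/n$ from $O(\delta^{-\kappa}\log n)$ traces.*

*Proof.* Let $m_e=\mathbb E[Y_e\mid Z,I_e]$. The indicator in $Y_e$ has conditional mean $p'=c_Z(1-p)/p$. Apply Lemmas 2 and 3 with $z=1-p\in J$ to get
$$|m_e|\le\beta\ \text{ if }x=0,\qquad m_e\ge\varepsilon^2\min(x,1)-\beta\ \text{ always}. \tag{5}$$
Outside $I_e$ the score is zero. Thus $\mathbb EY_e\le\varepsilon^2\delta/4$ if $e\notin A^*$, and $\mathbb EY_e\ge3\varepsilon^2\delta/4$ if $e\in A^*$.

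We have $|Y_e|\le9(R/r)^K$. By Hoeffding's inequality and a union bound over the arcs, $O\big((R/r)^{2K}\delta^{-2}\log n\big)$ traces suffice. Since $r^K=\Theta(1/\delta)$, this is $O(R^{2K}\log n)=O(\delta^{-\kappa}\log n)$ by (1). $\square$

By Lemma 1, a $\Lambda$-balanced model needs $O\big((d^{3\Lambda}/(\alpha\gamma))^{\kappa}\log n\big)$ traces. For fixed $\Lambda$ this is polynomial even when $G$ is complete.

**Time complexity.** Recording the two latest neighbors of each user gives all the $t_e$ in linear time. Each duel needs one evaluation of $f_K$, that is, one elliptic integral. Counting this as one operation, Algorithm 1 runs in time $O(N(n+|A|))$.

**Two easier cases.** Even with no latent variable, $\Omega(\delta^{-2}\log n)$ traces are needed. To see this, repeat the last step of the proof of Theorem 2 with unit rates and one arc that adds $2\delta$, for which the divergence is $O(\delta^2)$. In two cases confounding does not increase this exponent.

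**Theorem 4.** *For every $\eta>0$, $O(\delta^{-2-\eta}\log n)$ traces from an $(\varepsilon,\delta)$-model suffice to recover, with probability at least $1-1/n$:*

- *(i) the set $A^*$, if it contains no two opposite arcs, and in particular if it has zero agony;*
- *(ii) the undirected graph underlying $A^*$, if items never expire.*

*Proof.* Fix an integer $j\ge1$. For large $L$, let $\varphi(z)=L/(L+\sqrt z)$ and
$$f(z)=z\big(1-(1-\varphi^2)^j\big)=z\varphi^2\sum_{i=0}^{j-1}(1-\varphi^2)^i.$$
On $\Pi$ we have $|\varphi|\le1$ and $|z\varphi^2|\le L^2$, so $|f|\le2^jL^2$. The second expression shows that $f$ is positive and increasing on $(0,\infty)$. The first shows that $z-\beta\le f(z)\le z$ for $0<z\le2$, where now $\beta=2(3/L)^j$. Hence
$$f(z+x)\ge z+\min(x,1)-\beta\qquad(z\in J,\ x\ge0).$$

(i) By Lemma 2, the conditional mean of $S_e(f)$ is at least $pp'+\varepsilon^2\min(x,1)-\beta$. It is at most $pp'$ when $x=0$. The same holds for $S'_e(f)$ with $x'$. So $S_e(f)-S'_e(f)$ has mean at most $\beta$ if $e\notin A^*$. If $e\in A^*$, then $x'=0$ almost surely and the mean is at least $\varepsilon^2\delta-\beta$.

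(ii) Here $p'=1-p$. Fix an odd $m\ge2/\varepsilon$ and let $P(z)=z^{m+1}-z(1-z)^m$. Then $pP(1-p)+(1-p)P(p)=0$. For $z\ge\varepsilon/2$,
$$P'(z)=(m+1)z^m+(1-z)^{m-1}\big((m+1)z-1\big)\ge(\varepsilon/2)^m.$$
The score $S_e(P\circ f)+S'_e(P\circ f)$ has conditional mean
$$p\,P\big(f(1-p+x)\big)+(1-p)\,P\big(f(p+x')\big).$$
For $\beta\le\varepsilon/2$, this is at most 0 when $x=x'=0$. It is always at least $c\big(\min(x,1)+\min(x',1)\big)-O(\beta)$ for a constant $c>0$.

In both cases take $L=\Theta(\delta^{-1/j})$, so that $\beta$ is a small multiple of $\delta$. The scores are then $O(\delta^{-O(1/j)})$ in absolute value, and their means are separated by $\Omega(\delta)$. Choose $j$ large and apply Hoeffding's inequality. $\square$

**Recovering the causal processes.** Problem 2 needs a further condition. Suppose that $u,v$ start at rates $(2,1)$ or $(1,2)$ with equal probability, and that the second adopter always has rate 2. This mixture of two opposite DAGs has the same law as one process with mutual influence and initial rates $3/2$.

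Let $D_Z$ take the values $D_1,\dots,D_k$, each with positive probability. The rates may still vary freely among traces with the same graph. Two arcs are *distant* if no endpoint of one equals or neighbors an endpoint of the other. They *co-occur* if some $D_i$ contains both. An arc is *private* if it lies in exactly one $D_i$.

Call the model *anchored* if, for any two arcs of $G$, every $D_i$ has a private arc distant from both. It suffices that every $D_i$ have more than $8d^2$ private arcs. The condition is modeled on anchor words in topic models [4]. The joint strength of two distant arcs is
$$\delta_{ee'}=\mathbb E\big[\mathbf 1_{I_e\cap I_{e'}}\min(x_e,1)\min(x_{e'},1)\big].$$

**Theorem 5.** *Consider an anchored memoryless model with overlap $\varepsilon$ and no expiry. Suppose that $\delta_{ee'}\ge\delta$ for all distant co-occurring arcs. Then Problem 2 can be solved in polynomial time, with probability at least $1-1/n$, from $O(\delta^{-C}\log n)$ traces. The constant $C$ depends only on $\varepsilon$, and $k$ need not be known.*

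*Proof.* We first modify $f_K$ so that it is bounded by a constant on $[\varepsilon,\infty)$. Let $\varphi(z)=\sqrt z/(1+\sqrt z)$ and
$$B(z)=\sum_{i\ge L\varphi(1-\varepsilon/3)}\binom Li\varphi(z)^i\big(1-\varphi(z)\big)^{L-i}.$$
Then $|B|\le2^L$ on $\Pi$, and $0\le B\le1$ on $(0,\infty)$. By Hoeffding's inequality, some $L=O(K)$ gives $B\le R^{-K}$ for $z\le1-\varepsilon/2$ and $1-B\le R^{-K}$ for $z\ge1-\varepsilon/4$.

Put $\tilde f=(1-B)f_K+B/\varepsilon$, so that $|\tilde f|\le e^{O(K)}$ on $\Pi$. On $[\varepsilon,1-\varepsilon/4]$ we have $0\le f_K\le8/\varepsilon$ for large $K$. Together with Lemma 3(a), this gives $\tilde f=O(1)$ on $[\varepsilon,\infty)$. Moreover, $\tilde f=f_K+O(R^{-K})$ on $[\varepsilon,1-\varepsilon/2]$, and $\tilde f\ge1/\varepsilon$ beyond that interval. Define $Y_e$ using $\tilde f$. Then (5) holds with $\beta=O(r^{-K})$, and also $|m_e|=O(1)$.

Let $e,e'$ be distant. Given $Z$, generate the trace by removing each of these two pairs from the process when its duel starts, and finishing that duel with fresh randomness. This is legitimate because all other neighbors of the pair have already adopted. The events $I_e$ and $I_{e'}$ do not depend on the fresh randomness. Hence
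$$\mathbb E[Y_eY_{e'}]=\mathbb E\big[\mathbf 1_{I_e\cap I_{e'}}\,m_e\,m_{e'}\big].$$
If the arcs do not co-occur, then almost surely one of $x_e,x_{e'}$ is zero, so this mean is $O(\beta)$. If they co-occur, multiply the lower bounds on $m_e+\beta$ and $m_{e'}+\beta$ from (5). This shows that the mean is at least $\varepsilon^4\delta-O(\beta)$. With $K=O(1+\log(1/\delta))$, Hoeffding's inequality decides co-occurrence for all distant pairs from $O(\delta^{-C}\log n)$ traces.

Let $\Gamma(e)$ be the set of arcs that are distant from $e$ and co-occur with it. Anchoring gives four facts.

1. The arc $e$ is genuine exactly when $\Gamma(e)\ne\emptyset$.
2. A genuine arc $e$ is private exactly when all distant pairs in $\Gamma(e)$ co-occur. If $e$ is private to $D_i$, then $\Gamma(e)\subseteq D_i$. If $e\in D_i\cap D_j$ with $i\neq j$, choose private arcs of $D_i$ and $D_j$ distant from $e$ and from each other. They lie in $\Gamma(e)$ and do not co-occur.
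3. Two private arcs $e,e'$ belong to the same $D_i$ exactly when $\Gamma(e)\cap\Gamma(e')$ contains a private arc.
4. Each $D_i$ is the union of $\Gamma(e)$ over its private arcs $e$.

These facts reconstruct $D_1,\dots,D_k$ in polynomial time. $\square$

Suppose that the model is $\Lambda$-balanced, that each $D_i$ has probability at least $\alpha$, and that each of its arcs adds at least $\gamma s$. The proof of Lemma 1, applied to four endpoints, allows $\delta=\alpha\gamma^2(4d)^{-4\Lambda}/(3\Lambda)^2$. For equally frequent processes, the number of traces is therefore polynomial in $k$.

## 6 Conclusions

In continuous-time Markov cascades, temporal priority and probability raising give an exact criterion for direct influence that survives arbitrary mixing. The traces do not have to be partitioned. A common hierarchy is unnecessary for identification, but it lowers the exponent of the sample complexity from $\kappa(\varepsilon)$ to 2.

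The results have limits. Rates may depend on who has adopted and on calendar time, but not on how long ago a neighbor adopted. All users and exact timestamps must be observed. Duels are rare around users of high degree, and our finite-sample bounds cover only memoryless rates. We have not tested the algorithms on data. Optimal sample bounds for time-varying rates remain open, as does the extension to the delay distributions used in network inference [7, 14].
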